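\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}\newcommand{\bg}{\mathbf g}\newcommand{\bp}{\mathbf p}
\newcommand{\br}{\mathbf r}\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}\newcommand{\bA}{\mathbf A}\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\bxi}{\boldsymbol\xi}\newcommand{\bga}{\boldsymbol\gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Sparse Wirtinger Flow with a Constant Step Size:\\ Nearly Linear Sample Complexity and a $k\log^2k$ Threshold}
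\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse Wirtinger Flow (SWF) recovers a $k$-sparse signal of length $n$ from $m$ intensity measurements by hard thresholded gradient descent on the quartic loss. Yuan, Wang and Wang stated its geometric convergence for nearly flat signals, after a support recovery stage that uses $m\gtrsim k^2\log n$ Gaussian measurements. We prove that the same iteration, with a constant step size and without truncation or resampling, converges geometrically from any fixed nearby start when $m\gtrsim k\log^4n$, for every signal. For nearly flat signals and starts without wrong signs, $m\gtrsim k\log^2n$ suffices. The exponent $2$ is sharp: when $2k\le n\le k^{10}$ and $m=k(\log k)^{2-\varepsilon}$, the iterates diverge from one such start. We also prove convergence from a single coordinate and with an overestimated sparsity.\\
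$\mathbf{keywords}$: sparse phase retrieval, Wirtinger flow, hard thresholding, sample complexity
\end{abstract}

\section{Introduction}
\subsection{Phase retrieval problem}
In sparse phase retrieval one observes
\begin{equation}
y_i=(\ba_i^T\bx)^2,\qquad i=1,\dots,m,
\end{equation}
and seeks the signal $\bx\in\mathbb R^n$, which has at most $k$ nonzero entries. Here $\bx\neq\mathbf 0$ is fixed, and the $\ba_i\sim\mathcal N(\mathbf 0,\mathbf I)$ are independent. The data do not determine the sign of $\bx$, so the error is measured by $\dist(\bz,\bx)=\min_\pm\|\bz\pm\bx\|$.

\subsection{Prior art}
Wirtinger flow (WF) \cite{CLS} is gradient descent on the least squares loss for the intensities. Ma, Wang, Chi and Chen \cite{MWCC} proved that it tolerates an essentially constant step when $m\gtrsim n\log n$. The reason is that the iterates stay \emph{incoherent}: no $|\ba_i^T\bz|$ becomes much larger than $\sqrt{\log m}\,\|\bx\|$. Their leave-one-out proof uses the smoothness of the update, which hard thresholding destroys.

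For sparse signals, the guarantees we know for the intensity loss pay either in measurements or in step size; see Table 1. Thresholded WF \cite{CLM} and the Newton method of \cite{CLWY} use $k^2\log n$ measurements even in their refinement stages. The convergence theorem for SWF \cite[Theorem 1]{YWW} displays the condition $m\gtrsim k\log k$. However, it presupposes exact support recovery by the rule of \cite{SPARTA}, and with it $m\gtrsim k^2\log(mn)$ and nonzero entries of order $\|\bx\|/\sqrt k$. Soltanolkotabi \cite{Sol} obtained a nearly linear sample size for a convex constraint, with a step of order $1/n$. The amplitude loss behaves better, and for it $k\log(n/k)$ measurements suffice locally \cite{Sol}.

Initialization is a separate question. Starting from one large coordinate costs about $k\|\bx\|^2\|\bx\|_\infty^{-2}\log n$ measurements \cite{WR,CLY}. Xu, Zhang and Wang \cite{XZW} refined this bound using the whole profile of $\bx$.

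\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
&Signals&Sample complexity&Iterations\\ \hline
Thresholded WF \cite{CLM}&all&$k^2\log n$&$\log(1/\varepsilon)$\\ \hline
Projected WF, $\ell_1$ ball \cite{Sol}&all&$k\log(n/k)\log n$&$n\log(1/\varepsilon)$\\ \hline
SWF, as reported in \cite{YWW}&nearly flat&$k^2\log n$&$k\log(1/\varepsilon)$\\ \hline
SWF, Theorem \ref{t1}&all&$k\log^4n$&$\log(1/\varepsilon)$\\ \hline
SWF, Theorem \ref{t2}&nearly flat&$k\log^2n$&$\log(1/\varepsilon)$\\ \hline
\end{tabular}
\caption{Refinement of a nearby start with the intensity loss, up to constants. In the last two rows the direction of the start is independent of the data. In the last row it has no wrong signs.}
\end{table}

\subsection{Contribution of this paper}
First, we reduce the sample size of the constant step SWF iteration from quadratic to nearly linear in $k$. No lower bound on the nonzero entries is needed, the start may have a wrong support, and the sparsity may be overestimated.

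Second, for the signals of \cite{YWW}, polynomial $n$ and starts without wrong signs, we determine the sample size: it is $k\log^2k$, up to a factor $(\log k)^{o(1)}$. Thus hard thresholding costs one logarithm more than WF on a known support.

These results concern the SWF iteration. They do not lower the $k^2\log n$ cost of initializing a flat signal. Amplitude methods still need fewer measurements locally, and our lower bound shows that this difference is real.

The proofs use Gaussian conditioning \cite{Bol,BM}, which was applied over a growing number of iterations in \cite{WZ,CSX}, together with the small-ball method \cite{KM}. Tracking the ratio of the orthogonal part to the signal part follows \cite{CCFM}. The benefit of thresholding above the true sparsity appears in \cite{JTK}.

Section 2 states the convergence theorems, Section 3 gives the lower bound, and Section 4 concludes. The proofs are in the Appendix.

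We write $\|\cdot\|$ for the Euclidean or operator norm, $\bz_J$ for $\bz$ with the entries outside $J$ set to zero, and $\be_j$ for the coordinate vectors. The orthogonal projection onto $V$ is $P_V$, and $P_V^\perp=\mathbf I-P_V$. The matrix $\bA$ has rows $\ba_i^T$. Throughout,
\[
L=\log m,\qquad \Lambda=\log(mn).
\]

\section{Sparse Wirtinger Flow}
\subsection{Algorithm of SWF}
Let $f(\bz)=\frac1{2m}\sum_i((\ba_i^T\bz)^2-y_i)^2$ and $\phi^2=\frac1m\sum_iy_i$. Let $\mathcal T_s$ keep the $s$ entries of largest modulus, with ties broken by index. Given an $s$-sparse unit vector $\bd$, SWF is the iteration
\begin{equation}\label{swf}
\bz^0=\phi\,\bd,\qquad \bz^{t+1}=\mathcal T_s\Big(\bz^t-\frac{\mu_t}{\phi^2}\nabla f(\bz^t)\Big).
\end{equation}
We allow any level $k\le s\le n$ and any deterministic steps $\mu_t\in[\mu_*,1/8]$, where $\mu_*>0$ is fixed. This includes the choice $s=k$, $\mu_t=0.1$ of \cite{YWW}.

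We put $\nu=\mu_*/16$ and fix a set $S\supseteq\supp\bx$ with $|S|=k$. Unless stated otherwise, the positive constants $c,C$ depend only on $\mu_*$. They may change from line to line.

\subsubsection{Initialization evaluation}
In the theorems $\bd$ is deterministic. By conditioning, it may also come from any initializer applied to an independent batch of measurements. To work with a single batch, one can keep only the top index in the support rule of \cite{SPARTA}, as in \cite{WR}:
\[
j_*=\arg\max_j\frac1m\sum_{i=1}^my_ia_{ij}^2,\qquad \bd=\be_{j_*}.
\]

\begin{lemma}\label{init}
Let $\rho_*=\|\bx\|_\infty/\|\bx\|$. If $m\ge C\Lambda(\rho_*^{-4}+L^2)$, then $|x_{j_*}|\ge\|\bx\|_\infty/2$ with probability at least $1-m^{-10}$.
\end{lemma}

\subsubsection{Hard thresholding based gradient descent}
Put $\kappa=k$ if $s<2k$, and $\kappa=\|\bx\|_1^2/\|\bx\|^2$ if $s\ge2k$. In both cases $\rho_*^{-2}\le\kappa\le k$.

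\begin{theorem}\label{t1}
Let $0<\rho\le1$, $|\ip{\bd}{\bx}|\ge\rho\|\bx\|$ and $\|\bd_{S^c}\|\le c\rho$. Suppose that
\begin{equation}\label{m1}
m\ge C\Big(\frac{\kappa}{\rho^2}+\frac s\rho+s\log^3m\Big)\log(mn).
\end{equation}
Then, with probability at least $1-m^{-10}$,
\[
\dist(\bz^t,\bx)\le C\rho^{-C}(1-\nu)^t\|\bx\|\qquad\text{for all }t\ge0.
\]
\end{theorem}

If $\bd$ is within a small constant distance of $\bx/\|\bx\|$, we may take $\rho=1/2$. Then $m\gtrsim s\log^4n$ suffices. Small values of $\rho$ give a complete algorithm with no spectral stage.

\begin{corollary}\label{cor}
If \eqref{m1} holds with $\rho=\rho_*$, then the conclusion of Theorem \ref{t1} holds for $\bd=\be_{j_*}$ with probability at least $1-m^{-9}$. Relative accuracy $\varepsilon\le1/2$ costs $\mathcal O(mn\log(k/\varepsilon))$ operations.
\end{corollary}
\begin{proof}
Apply Theorem \ref{t1} with $\rho_*/2$ to each of the at most $k$ vectors $\be_j$ with $|x_j|\ge\|\bx\|_\infty/2$. Combine these events with Lemma \ref{init}, and use $\rho_*\ge k^{-1/2}$.
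\end{proof}

For a flat signal with $k\ge\log^6m$, the corollary needs $m\gtrsim k^2\Lambda$ for every $s$ between $k$ and $k^{3/2}$. This agrees with the tolerance to overestimated sparsity observed in \cite{YWW}.

For some signals the corollary also improves the initialization bounds of Section 1.2. Let $\|\bx\|=1$, let one entry equal $k^{-1/4}$, let $k^{3/4}$ equal entries carry almost all the remaining energy, and let the other entries be negligible. With $s=2k$, condition \eqref{m1} has order $k^{5/4}$ up to logarithms. The bounds of \cite{CLY,XZW} have order $k^{3/2}$. For other profiles the bound of \cite{XZW} is the smaller one.

For the signals considered in \cite{YWW}, two logarithms can be removed.

\begin{theorem}\label{t2}
Let $s=k$ and $|x_j|\ge c_0\|\bx\|/\sqrt k$ for all $j\in S$. Let $\big\|\bd-\bx/\|\bx\|\big\|\le c$, and put $\omega^2=\sum_{j:\,d_jx_j<0}d_j^2$. Suppose that
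\begin{equation}\label{m2}
m\ge Ck\log(mn)\log m\,(1+\omega^2\log m),
\end{equation}
where $C$ may also depend on $c_0$. Then, with probability at least $1-m^{-10}$,
\[
\|\bz^t-\bx\|\le C(1-\nu)^t\|\bz^0-\bx\|\qquad\text{for all }t\ge0.
\]
\end{theorem}

Missing and spurious entries of $\bd$ do not contribute to $\omega$. If $\omega=0$ and $n\le k^{10}$, then \eqref{m2} amounts to $m\gtrsim k\log^2k$.

\section{A divergent example}
The exponent of the logarithm in this last bound cannot be lowered.

\begin{theorem}\label{t3}
Fix $0<\varepsilon<1$ and $r_0>0$. Let $2k\le n\le k^{10}$, $s=k$, $\mu_t=0.1$ and
\[
m=\lceil k(\log k)^{2-\varepsilon}\rceil .
\]
Let $\bx$ have $k$ nonzero entries, all equal to $k^{-1/2}$. There is a deterministic $k$-sparse unit vector $\bd$, with nonnegative entries and $\|\bd-\bx\|\le r_0$, such that
\[
\mathbb P\Big(\lim_{t\to\infty}\|\bz^t\|=\infty\Big)\longrightarrow1\qquad(k\to\infty).
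\]
\end{theorem}

The mechanism is as follows. The start misses a small fraction of the support, and its spurious entries are discarded in several rounds. In each round the missing coordinates are tied for the free places, so the sampling error in the gradient decides which of them enter. This choice aligns the next iterate with the rows that have the largest residuals.

For $Z=\max_i|\ba_i^T\bz|$, a smooth step feeds back a term of order $(k/m)Z^3$. A tied step feeds back $\sqrt{k/m}\,Z^3$. Initially $Z\asymp\sqrt{\log k}$, so tied steps increase $Z$ when $m\ll k\log^2k$.

\section{Conclusion}
With a constant step size, SWF refines a fixed nearby start from a nearly linear number of measurements. For nearly flat signals and starts without wrong signs, the power of the logarithm is exactly $2$. For general signals and polynomial $n$ it lies between $2$ and $4$, and its value remains open.

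\section{Appendix}
\subsection{Preliminaries}
We use four standard facts.
\begin{itemize}
\item[(F1)] If $\mathbb E|X|^p\le p!\,C^pM^{p-2}$ for all integers $p\ge2$, then the average of $m$ independent copies of $X$ is within $C'(\sqrt{H/m}+MH/m)$ of $\mathbb EX$ with probability at least $1-2e^{-H}$ \cite{BLM}.
\item[(F2)] A polynomial $F$ of degree at most $D$ in Gaussian variables satisfies $\|F\|_{L^p}\le(p-1)^{D/2}\|F\|_{L^2}$ for $p\ge2$ \cite{Jan}.
\item[(F3)] For $N_1\ge N_2$, the singular values of an $N_1\times N_2$ standard Gaussian matrix are within $\sqrt{N_2}+h$ of $\sqrt{N_1}$ with probability at least $1-2e^{-h^2/2}$ \cite{Ver}.
\item[(F4)] A class of sets defined by one polynomial inequality of bounded degree with $N$ real parameters has VC dimension $\mathcal O(N)$ \cite{GJ}. Hence all its empirical frequencies are within $C\sqrt{(N+H)/m}$ of their means with probability at least $1-e^{-H}$ \cite{BLM}.
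\end{itemize}

By scaling and a change of sign, we assume $\|\bx\|=1$ and $\ip\bd\bx>0$. The hypotheses let us assume that $m$ exceeds any given constant. An event is called \emph{likely} if it has probability $1-\mathcal O(m^{-11})$. We always work on the likely event
\begin{equation}\label{basic}
|\phi^2-1|\le C\sqrt{L/m},\qquad\|\bA\bx\|_\infty\le5\sqrt L,\qquad\max_{i,j}|a_{ij}|\le5\sqrt\Lambda .
\end{equation}
Then $\eta_t:=2\mu_t/\phi^2\in[\mu_*,0.26]$.

Let $\br(\bz)$ have entries $((\ba_i^T\bz)^2-y_i)\ba_i^T\bz$, and put $\br^t=\br(\bz^t)$. The sampling error in $\frac12\nabla f$ is
\[
\bxi(\bz)=\tfrac1m\bA^T\br(\bz)-(3\|\bz\|^2-1)\bz+2\ip\bx\bz\bx .
\]
With $\alpha_t=\ip\bx{\bz^t}$ and $q_t=1+\eta_t-3\eta_t\|\bz^t\|^2$, the iteration is $\bz^{t+1}=\mathcal T_s(\bw^t)$, where
\begin{equation}\label{w}
\bw^t=\bz^t-\tfrac{\eta_t}m\bA^T\br^t=q_t\bz^t+2\eta_t\alpha_t\bx-\eta_t\bxi(\bz^t).
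\end{equation}

\noindent\textbf{Bound for the sampling error at incoherent points}

Fix a constant $B\ge6$, and call $\bz$ \emph{incoherent} if $\|\bA\bz\|_\infty\le B\sqrt L$. Let $\Pi=\spn(\bx,\bd_S)$ and
\[
\delta=C_B\Big(\sqrt{\frac{s\Lambda}m}+\frac{s\Lambda L}m\Big),\qquad
\sigma=C_B\Big(\sqrt{\frac{\Lambda}m}+\frac{\Lambda L}m\Big).
\]

\begin{lemma}\label{unif}
For a suitable $C_B$, it is likely that every incoherent $s$-sparse $\bz$ with $\|\bz\|\le1.1$ satisfies
\begin{equation}\label{err}
\max_{|J|\le2s}\|\bxi(\bz)_J\|\le\delta\min(\|\bz\|,\|\bz-\bx\|),\qquad
|\ip{\bxi(\bz)}\bx|\le\sigma\|\bz\|+\delta\|P_\Pi^\perp\bz\|.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemmas \ref{unif} and \ref{init}]
Let $\Delta(\bv_1,\dots,\bv_4)$ be $\frac1m\sum_i\prod_l\ba_i^T\bv_l$ minus its mean for fixed arguments. Take $\|\bv_1\|,\|\bv_2\|\le3$ and $\|\bv_3\|,\|\bv_4\|\le1$, and clip the first two factors at $\pm2B\sqrt L$. By Cauchy--Schwarz, this changes the mean by $\mathcal O(1/m)$. By H\"older's inequality, a clipped summand has $p$th absolute moment at most
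\[
81(4B^2L)^{p-2}(2p+3)!!\le p!\,C^pL^{p-2}.
\]
So (F1) applies with $M=L$.

Apply it with $H=Cs\Lambda$ on an $(mn)^{-5}$-net of the quadruples of $2s$-sparse vectors. By \eqref{basic}, the clipped average and its mean are $C(n\Lambda)^2$-Lipschitz, so the bound extends from the net to all such quadruples. We obtain
\begin{equation}\label{Delta}
|\Delta(\bv_1,\dots,\bv_4)|\le\tfrac\delta4\|\bv_3\|\|\bv_4\|
\end{equation}
for all $2s$-sparse vectors with $\|\bv_l\|\le3$ and $\|\bA\bv_l\|_\infty\le2B\sqrt L$ for $l=1,2$. The first part of \eqref{err} follows, because
\[
\ip{\bxi(\bz)}\bv=\Delta(\bz+\bx,\bz,\bz-\bx,\bv)=\Delta(\bz+\bx,\bz-\bx,\bz,\bv).
\]

Fix an orthonormal basis of $\Pi$. It is likely that $\|\bA\bv\|_\infty\le5\sqrt L$ for each basis vector. Put $\bp=P_\Pi\bz$ and $\bv=\bz-\bp$, so that $\|\bA\bp\|_\infty\le8\sqrt L$. Applying (F1) with $H=12\Lambda$ to quadruples of basis vectors gives $|\ip{\bxi(\bp)}\bx|\le\sigma\|\bp\|$. Moreover,
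\[
\ip{\bxi(\bz)-\bxi(\bp)}\bx=\Delta(\bz,\bz,\bv,\bx)+\Delta(\bz,\bp,\bv,\bx)+\Delta(\bp,\bp,\bv,\bx)-\Delta(\bx,\bx,\bv,\bx).
\]
Now \eqref{Delta} gives the second part of \eqref{err}.

Finally, apply (F1) with $H=12\Lambda$ to the $n$ quadruples $(\bx,\bx,\be_j,\be_j)$. It gives $|\frac1m\sum_iy_ia_{ij}^2-1-2x_j^2|\le\sigma$ for all $j$. Hence $x_{j_*}^2\ge\rho_*^2-\sigma$, which proves Lemma \ref{init}.
\end{proof}

\noindent\textbf{Bound for the thresholded recursion}

\begin{lemma}\label{det}
Let $\bd$ be as in Theorem \ref{t1}, and put $\theta=\sqrt{2\kappa/s}$. Suppose that
\begin{equation}\label{small}
\delta+(\sigma+\theta\delta+\delta^2)/\rho\le c .
\end{equation}
If \eqref{err} holds at $\bz^0,\dots,\bz^{t-1}$, then $\|\bz^t\|\le1.1$ and $\|\bz^t-\bx\|\le C\rho^{-C}(1-\nu)^t$. If also $\|\bz^0-\bx\|\le c$, then $\|\bz^t-\bx\|\le C(1-\nu)^t\|\bz^0-\bx\|$. These constants do not depend on $B$.
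\end{lemma}

\begin{proof}
We drop the time index and mark the next iterate by a prime. Put $\bar q=q+2\eta=1+3\eta(1-\|\bz\|^2)$. If $\|\bz\|\le1.1$, then
\[
0<q\le1.26,\qquad 0.83\le\bar q\le2,\qquad q/\bar q\le1-\eta .
\]
Also $\|\bz'\|\le(\bar q+\eta\delta)\|\bz\|$. This is at most $\|\bz\|$ when $\|\bz\|^2\ge1+\delta/3$. Otherwise it is at most $\|\bz\|(2+\delta/3-\|\bz\|^2)\le1.09+\delta$. So the bound $\|\bz\|\le1.1$ persists.

\emph{One step.} Put
\[
\chi=\|\bz_{S^c}\|,\quad\beta=\|\bz_S-\alpha\bx\|,\quad\zeta=\|P^\perp_\Pi\bz_S\|,\quad\Xi=\delta\min(\|\bz\|,\|\bz-\bx\|).
\]
Let $D$ be the set of indices of $S$ discarded by $\mathcal T_s$. Exactly $s-k+|D|$ indices outside $S$ are kept. Hence $|w_j|\le\chi'/\sqrt{s-k+|D|}$ for $j\in D$. It follows that $\|\bw_D\|\le\sqrt{k/s}\,\chi'$ and, for either definition of $\kappa$, that $|\ip{\bw_D}\bx|\le\theta\chi'$. Since $\bz'_S=\bw_S-\bw_D$, formula \eqref{w} gives
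\begin{equation}\label{step}
\begin{gathered}
\chi'\le q\chi+\Xi,\qquad\beta'\le q\beta+\Xi+\chi',\qquad\zeta'\le q\zeta+\Xi+\chi',\\
|\alpha'-\bar q\alpha|\le|\ip{\bxi(\bz)}\bx|+\theta\chi'.
\end{gathered}
\end{equation}

\emph{An invariant region.} A hat denotes division by $\alpha$. Put $M=12/\mu_*$ and $R=c+M\delta/\rho$. We claim that
\begin{equation}\label{inv}
\alpha>0,\qquad\hat\chi\le R,\qquad\hat\zeta\le MR,\qquad\hat\beta\le1/\rho .
\end{equation}
This holds initially. By \eqref{small}, each of $\rho R$, $\delta R$ and $\theta R$ is at most $(M+2)c$.

Under \eqref{inv} we have $\|\bz\|/\alpha\le3/\rho$, $\hat\Xi\le3\delta/\rho$ and $\chi'/\alpha\le3R$. For small $c$, therefore,
\[
|\alpha'/\alpha-\bar q|\le3\sigma/\rho+(M+1)\delta R+3\theta R\le\mu_*/5.
\]
Consequently
\begin{equation}\label{alpha}
\alpha'\ge(1-\eta/4)\bar q\alpha\ge\tfrac34\alpha,\qquad q\alpha/\alpha'\le1-\mu_*/2 .
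\end{equation}
Dividing \eqref{step} by $\alpha'$ yields
\[
\hat\chi'\le(1-\mu_*/2)\hat\chi+2\hat\Xi,\qquad
\hat\beta'\le(1-\mu_*/2)\hat\beta+2\hat\Xi+\hat\chi',
\]
and $\hat\zeta$ obeys the same inequality as $\hat\beta$. Since $2\hat\Xi\le\mu_*R/2$ and $2R\le\mu_*/(2\rho)$, the bounds \eqref{inv} persist. Moreover, $\tau=\hat\beta+M\hat\chi$ satisfies
\begin{equation}\label{tau}
\tau'\le(1-\mu_*/4)\tau+C\hat\Xi .
\end{equation}

\emph{Growth of $\alpha$.} As $\hat\Xi\le\delta(1+\tau)$, we get $\tau_t\le(1-\mu_*/8)^t\tau_0+C\delta$. So $\tau\le0.2$ from some time $t_1\le C\log(2/\rho)$ on, and then $\|\bz\|\le1.2\alpha$. Also $\alpha_{t_1}\ge(3/4)^{t_1}\rho/2$.

From time $t_1$ on, \eqref{alpha} gives $\alpha'\ge(1+\eta/2)\alpha$ if $\alpha\le0.7$, and $\alpha'\ge1/2$ otherwise. Thus $\alpha\ge1/2$ from some time $t_0\le C\log(2/\rho)$ on. If $\|\bz^0-\bx\|\le c$, we can take $t_0=t_1=0$.

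\emph{Contraction.} We have the identity
\[
1-\bar q\alpha=(1-\alpha)\big(1-3\eta\alpha(1+\alpha)\big)+3\eta\alpha(\beta^2+\chi^2).
\]
For $\alpha\in[1/2,1.1]$ we have $|1-3\eta\alpha(1+\alpha)|\le1-\mu_*$. Using $|\ip{\bxi(\bz)}\bx|\le\Xi$ in \eqref{step}, we find for $t\ge t_0$ that
\[
|1-\alpha'|\le(1-\mu_*)|1-\alpha|+C_1\tau+C\Xi .
\]
Put $E=\tau+\frac{\mu_*}{8C_1}|1-\alpha|$, which is comparable to $\|\bz-\bx\|$ for $t\ge t_0$. With \eqref{tau} we obtain
\[
E'\le(1-\mu_*/8)E+C\delta E\le(1-\nu)E .
\]
Before $t_0$ the error is at most $2.1$. Both assertions follow.
\end{proof}

\noindent\textbf{Bound for the coherence of the iterates}

Fix a horizon $T$. Define
\[
V_t=\spn(\bx,\bz^0,\dots,\bz^t),\quad U_t=\spn(\br^0,\dots,\br^t),\quad\Omega_t=S\cup\bigcup_{l\le t}\supp\bz^l,
\]
with $V_{-1}=\spn(\bx)$ and $U_{-1}=\{\mathbf 0\}$. The set $\Omega_0$ is deterministic. Let $\bv_{-1}=\bx,\bv_0,\bv_1,\dots$ and $\bu_0,\bu_1,\dots$ be the Gram--Schmidt vectors of these spaces, taken to be zero when the space does not grow.

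\begin{lemma}[Gaussian conditioning, after \cite{Bol,BM}]\label{cond}
On an enlarged probability space there is a sequence $\bg_{-1}=\bA\bx,\bg_0,\bga_0,\bg_1,\bga_1,\dots$ of independent standard Gaussian vectors such that
\[
P_{U_{t-1}}^\perp\bA\bv_t=P_{U_{t-1}}^\perp\bg_t\ \text{ if }\bv_t\ne\mathbf 0,\qquad
P_{V_t}^\perp\bA^T\bu_t=P_{V_t}^\perp\bga_t\ \text{ if }\bu_t\ne\mathbf 0.
\]
The vectors preceding $\bg_t$ determine $\bz^t$ and $P_{U_{t-1}}\bA$. Those preceding $\bga_t$ determine $\br^t$ and $\bA P_{V_t}$.
\end{lemma}

\begin{proof}
Let $U,V$ be the current spaces. We maintain the following property. The vectors constructed so far determine $U$, $V$, $P_U\bA$ and $\bA P_V$. Given them, $P_U^\perp\bA P_V^\perp$ has the law of $P_U^\perp\tilde\bA P_V^\perp$, where $\tilde\bA$ is a new standard Gaussian matrix. This holds after $\bg_{-1}$, which also determines $\by$ and $\phi$.

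For an already determined unit vector $\bv\perp V$, put $\bg=P_U^\perp\bA\bv+P_U\tilde\bg$ with a new standard Gaussian $\tilde\bg$. Given the past, $\bg$ is standard Gaussian and independent of $P_U^\perp\bA P^\perp_{V+\spn(\bv)}$. Together with the past it determines $\bA\bv$, so the property persists. If $\bv=\mathbf 0$, put $\bg=\tilde\bg$. The step for $\bu$ is the same after transposition.

Finally, $\bA P_{V_t}$ determines $\br^t$, and $P_{U_t}\bA$ then determines $\bz^{t+1}$.
\end{proof}

Let $\bG$ have rows $\bga_0^T,\dots,\bga_T^T$, and let $\bG_J$ consist of its columns in $J$. Put
\[
W_t=\|\bG_{\Omega_t}\|+L,\qquad X_{t,i}=\|P_{V_t}\ba_i\|,\qquad G_{t,i}=\Big(\sum_{l=-1}^tg_{l,i}^2\Big)^{1/2}.
\]

\begin{lemma}\label{coh}
Let $T\le KL$ and $m\ge C(T+2)s\Lambda$, where the constants may depend on $K$. It is likely that the following hold for all $0\le t\le T$, all $i$ and all $J$.
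\begin{itemize}
\item[(a)] $G_{t,i}$, $\|P_{U_{t-1}}\bg_t\|$ and $\|P_{V_t}\bga_t\|$ are at most $C\sqrt L$. Also,
\[
\|\bG_J\|^2\le C|J|\Lambda,\qquad W_t^2\le C(s+L^2+|\Omega_t\setminus\Omega_0|\Lambda).
\]
\item[(b)] Every polynomial $F(\ba)$ of degree at most $3$ in $P_{V_t}\ba$ satisfies $\sum_iF(\ba_i)^2\ge cm\|F\|_{L^2}^2$, where $L^2$ refers to the standard Gaussian measure. Moreover,
\begin{equation}\label{rec}
\|P_{U_t}\be_i\|\le\frac{C(t+2+X_{t,i}^2)^{3/2}}{\sqrt m},\qquad
X_{t,i}\le G_{t,i}+CW_t\|P_{U_{t-1}}\be_i\|.
\end{equation}
\item[(c)] If $W_t\le c\sqrt m/L$, then $X_{t,i}\le C\sqrt L$, and $\|\bA\bv\|_6^6\le Cm\|\bv\|^6$ on $V_t$.
\item[(d)] Suppose that $\|\bA\bv\|_6^6\le K'm\|\bv\|^6$ on $V_t$ and $\|\bz^t\|\le2$. Then, with $C$ depending also on $K'$,
\[
\|\br^t\|\le C\sqrt m\,\|\bz^t-\bx\|,\qquad
\|\bxi(\bz^t)_J\|\le C\,\frac{\|\bG_J\|+W_t+L^6}{\sqrt m}\,\|\bz^t-\bx\|,
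\]
and $|\bxi(\bz^t)_j|\le C\sqrt{\Lambda/m}$ for $j\notin\Omega_t$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{cond}, the first three quantities are, conditionally, norms of standard Gaussian vectors of dimension at most $T+2$. The bound on $\bG_J$ follows from (F3) and a union bound over $J$. For the fixed set $\Omega_0$, (F3) gives $\|\bG_{\Omega_0}\|^2\le C(s+L)$.

(b) Consider all cubic polynomials $F$ in the inner products of $\ba$ with $T+2$ arbitrary $s$-sparse vectors. If $\|F\|_{L^2}=1$, then (F2) and the Paley--Zygmund inequality give $\mathbb P(F^2\ge1/2)\ge1/(4\cdot3^6)$.

For fixed supports, the sets $\{F^2\ge1/2\}$ are defined by one inequality of degree $8$ in at most $(T+2)s+(T+3)^3$ parameters. Apply (F4) and take a union bound over the at most $n^{(T+2)s}$ choices of supports. Every normalized $F$ then satisfies $F(\ba_i)^2\ge1/2$ for at least $cm$ indices. This proves the first assertion.

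The normalized Hermite polynomials satisfy $h_j(u)^2\le(1+u^2)^j$ for $j\le3$. Expanding $F$ in their products and using Cauchy--Schwarz gives
\[
F(\ba)^2\le4(t+2+\|P_{V_t}\ba\|^2)^3\|F\|_{L^2}^2 .
\]
Every vector in $U_t$ has the form $(F(\ba_i))_i$ for such an $F$. This gives the first inequality in \eqref{rec}.

For $\bv\in V_t$ put $\mathbf Q\bv=\sum_{l=-1}^t\ip\bv{\bv_l}\bg_l$. By Lemma \ref{cond},
\[
\bA\bv-\mathbf Q\bv=\sum_{l=0}^t\ip\bv{\bv_l}P_{U_{l-1}}\bA\bv_l-\sum_{l=0}^t\ip\bv{\bv_l}P_{U_{l-1}}\bg_l .
\]
The second sum has norm at most $CL\|\bv\|$ by (a). For $j<t$ with $\bu_j\ne\mathbf 0$, the coordinate of the first sum along $\bu_j$ is
\[
\sum_{l>j}\ip\bv{\bv_l}\ip{\bga_j}{\bv_l}=\ip{\bga_j}\bv-\ip{P_{V_j}\bga_j}\bv .
\]
Since $\bv$ is supported in $\Omega_t$, we conclude that
\begin{equation}\label{drift}
\bA\bv-\mathbf Q\bv\in U_{t-1},\qquad\|\bA\bv-\mathbf Q\bv\|\le CW_t\|\bv\|.
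\end{equation}
Taking the $i$th entry proves the second inequality in \eqref{rec}.

(c) Let $C_1\sqrt L$ be the bound on $G_{t,i}$. Then $X_{0,i}\le C_1\sqrt L$. If $X_{l-1,i}\le2C_1\sqrt L$ and $l\le t$, then \eqref{rec} gives $\|P_{U_{l-1}}\be_i\|\le CL^{3/2}/\sqrt m$. For small $c$ it then gives $X_{l,i}\le2C_1\sqrt L$. This proves the first claim by induction.

By \eqref{drift}, a unit vector $\bv\in V_t$ now satisfies $\|\bA\bv-\mathbf Q\bv\|_\infty\le C\sqrt L$. Hence $\|\bA\bv-\mathbf Q\bv\|_6^6\le CL^2W_t^2\le Cm$.

Consider the empirical moment tensors of orders $4$ and $6$ of the $m$ independent vectors $(g_{l,i})_{-1\le l\le T}$. By (F2), it is likely that each entry is within $CL^3/\sqrt m$ of its mean. The associated multilinear forms are then within $CL^6/\sqrt m$ of their means on unit vectors. In particular $\|\mathbf Q\bv\|_6^6\le Cm$, which completes (c).

(d) Write $\bz=\bz^t$. The vector $\br^t$ is the entrywise product of $\bA(\bz+\bx)$, $\bA\bz$ and $\bA(\bz-\bx)$. H\"older's inequality gives the bound on its norm.

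Let $\hat\br=(\ip{\br^t}{\bu_j})_{j\le T}$. By Lemma \ref{cond},
\[
P_{V_t}^\perp\bxi(\bz)=\tfrac1mP_{V_t}^\perp\bG^T\hat\br .
\]
The restriction of this vector to $J$ has norm at most $(\|\bG_J\|+W_t)\|\br^t\|/m$. For $j\notin\Omega_t$ we have $\be_j\perp V_t$, so $|\bxi(\bz)_j|\le\|\bG_{\{j\}}\|\|\br^t\|/m\le C\sqrt{\Lambda/m}$.

It remains to bound $\ip{\bxi(\bz)}\bv=\Delta(\bz+\bx,\bz,\bz-\bx,\bv)$ for unit $\bv\in V_t$. Replace $\bA$ by $\mathbf Q$ in one factor at a time. By \eqref{drift} and H\"older's inequality with exponents $(2,6,6,6)$, each replacement costs at most $CW_t\|\bz-\bx\|/\sqrt m$. By the tensor bound above, what remains is at most $CL^6\|\bz-\bx\|/\sqrt m$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}
Since $\rho\ge1/m$, there are $K=K(\mu_*)$ and $T\le KL$ such that the error bound of Lemma \ref{det} is at most $1/m$ for $t\ge T$. Take $B\ge6$ to be at least $1.1$ times the constant in the bound on $X_{t,i}$ in Lemma \ref{coh}(c). The constant in \eqref{m1} is chosen last.

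Under \eqref{m1} we have $\delta\le C\sqrt{s\Lambda/m}$ and $\sigma\le C\sqrt{\Lambda/m}$, so \eqref{small} holds. Also $|\Omega_T\setminus\Omega_0|\le Ts$. Thus $W_T^2\le Cs\Lambda L$, which is an arbitrarily small multiple of $m/L^2$. By Lemma \ref{coh}(c), every vector of $V_T$ with norm at most $1.1$ is incoherent.

Suppose that \eqref{err} holds at $\bz^0,\dots,\bz^{t-1}$. Lemma \ref{det} gives $\|\bz^t\|\le1.1$ and the asserted error bound at time $t$. If $t\le T$, then $\bz^t\in V_T$ is incoherent. If $t>T$, then \eqref{basic} gives
\[
\|\bA\bz^t\|_\infty\le5\sqrt L+5\sqrt{2s\Lambda}/m\le B\sqrt L .
\]
In both cases Lemma \ref{unif} gives \eqref{err} at $\bz^t$. Induction on $t$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{t2}}
Choose $T$ and $B$ as above, with $\rho=1/2$. Condition \eqref{m2} implies \eqref{small} and the hypothesis of Lemma \ref{coh}. We prove by induction that few new indices are ever selected:
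\begin{equation}\label{few}
|\Omega_t\setminus\Omega_0|\le\frac{c_2m}{\Lambda L^2}\qquad(t\le T).
\end{equation}
Here $c_2$ is so small that \eqref{few}, \eqref{m2} and Lemma \ref{coh}(a) imply the hypothesis of Lemma \ref{coh}(c). Once \eqref{few} is known, the last paragraph of the previous proof gives the theorem.

The case $t=0$ is trivial. Assume \eqref{few} at some time $t<T$. Lemmas \ref{unif}, \ref{det} and \ref{coh}(c) give $\|\bz^l-\bx\|\le C(1-\nu)^l\|\bz^0-\bx\|$ for $l\le t$. In particular, $\alpha_l\ge1/2$ and $0<q_l\le1-\mu_*$. Lemma \ref{coh}(d) then gives
\[
\max_{|J|\le2k}\|\bxi(\bz^l)_J\|\le\Xi_l:=\delta_1(1-\nu)^l,\qquad\delta_1^2=C\Big(\frac{k\Lambda}m+\frac1{L^2}\Big).
\]

Call the $j$th entry of a vector \emph{wrong} if its product with $x_j$ is negative. Let $\omega_l$ be the norm of the wrong entries of $\bz^l$. The wrong entries of $q_l\bz^l-\eta_l\bxi(\bz^l)$ have norm at most $(1-\mu_*)\omega_l+\Xi_l$. Adding $2\eta_l\alpha_l\bx$ and thresholding cannot increase this norm. Hence $\omega_{l+1}\le(1-\mu_*)\omega_l+\Xi_l$, and
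\[
\sum_{l\le t}(\omega_l+\Xi_l)^2\le C(\omega^2+\delta_1^2).
\]

Put $h=\mu_*c_0/(2\sqrt k)$, so that $|2\eta_l\alpha_lx_j|\ge2h$ on $S$. If $j\in S$ and $|w^l_j|<h$, then the $j$th entry of $q_l\bz^l-\eta_l\bxi(\bz^l)$ is wrong and has modulus above $h$. There are at most $(\omega_l+\Xi_l)^2/h^2$ such indices.

Each new index $j\in\Omega_{l+1}\setminus\Omega_l$ has $w^l_j=-\eta_l\bxi(\bz^l)_j$. If all new indices have $|w^l_j|\ge h$, there are at most $\Xi_l^2/h^2$ of them. Otherwise every discarded index of $S$ has $|w_j^l|<h$. Because $s=k$, there are at least as many discarded indices of $S$ as new indices. In both cases $|\Omega_{l+1}\setminus\Omega_l|\le(\omega_l+\Xi_l)^2/h^2$. Summing over $l$ gives
\[
\Lambda L^2\,|\Omega_{t+1}\setminus\Omega_0|\le C\Big(k\omega^2\Lambda L^2+\frac{(k\Lambda L)^2}m+k\Lambda\Big).
\]
This is at most $c_2m$ when the constant in \eqref{m2} is large. So \eqref{few} holds at time $t+1$. \qed

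\subsection{Proof of Theorem \ref{t3}}
All assertions in this proof hold with probability $1-o(1)$ as $k\to\infty$. We have $\Lambda\asymp L\asymp\log k$ and $\eta=0.2+o(1)$.

Put $\delta_0=\sqrt{k/m}\asymp L^{-1+\varepsilon/2}$, and define
\[
Y_0=\sqrt L,\qquad Y_{t+1}=\delta_0Y_t^3\quad(t<N),\qquad Y_{t+1}=Y_t^3\quad(t\ge N).
\]
For $t\le N$ we have $\delta_0Y_t^2=(\delta_0L)^{3^t}$, where $\delta_0L\asymp L^{\varepsilon/2}$. So $Y_{t+1}/Y_t\to\infty$, and we can fix $N=N(\varepsilon)\ge1$ with $Y_N\ge L^{10}$.

Let $T=N+\lceil\log L\rceil$, so that $Y_T^{0.8}>m$. Since $Tk\Lambda=o(m)$, Lemma \ref{coh} applies and $W_T=o(\sqrt m)$. We will show that $Z_t=\|\bA\bz^t\|_\infty$ grows almost as fast as $Y_t$.

\medskip\noindent\textbf{The start and its first $N$ supports}

Let $p=\lfloor\theta_0k\rfloor$, where the constant $\theta_0>0$ is small in terms of $N$ and $r_0$. Choose disjoint sets $D_0,\dots,D_N\subset S^c$ of size $p$. Starting from $\bx$, set $(N+1)p$ entries of $S$ to zero, and put the value $0.4\cdot0.6^{-l-1/2}k^{-1/2}$ on $D_l$. Normalize the result to obtain $\bd$.

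We claim the following for $t\le N$. The constants in $\mathcal O(\sqrt{\theta_0})$ depend only on $N$.
\begin{itemize}
\item[(i)] $\Omega_t=\Omega_0$ and $\|\bz^t-\bx\|=\mathcal O(\sqrt{\theta_0})$.
\item[(ii)] The vector $\bz^t$ has $(N+1-t)p+o(k)$ zeros in $S$. Apart from $o(k)$ indices, $\sqrt k\,z_j^t$ is at least $0.3$ on the rest of $S$, is zero on $D_l$ for $l<t$, and is $0.4\cdot0.6^{t-l-1/2}+\mathcal O(\sqrt{\theta_0})$ on $D_l$ for $l\ge t$.
\end{itemize}
Both hold for $t=0$. Assume them at time $t$. Then $W_t=\mathcal O(\sqrt k)$, and \eqref{rec} gives
\[
\max_iX_{t,i}=\mathcal O(Y_t),\qquad X_{t,i}\le C(1+G_{t,i})^{3^t}.
\]
By the law of large numbers, $\sum_iX_{t,i}^6=\mathcal O(m)$. So Lemma \ref{coh}(d) applies and gives
\begin{equation}\label{noise}
\|\br^t\|=\mathcal O(\sqrt m),\qquad\|\bxi(\bz^t)_{\Omega_0}\|=\mathcal O(\delta_0),\qquad\max_{j\notin\Omega_0}|w_j^t|=o(k^{-1/2}).
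\end{equation}

Now let $t<N$. In \eqref{w} we have $q_t=0.6+\mathcal O(\sqrt{\theta_0})$ and $2\eta\alpha_t=0.4+\mathcal O(\sqrt{\theta_0})$. All but $o(k)$ entries of $\sqrt k\,\bxi(\bz^t)_{\Omega_0}$ are $o(1)$. Apart from $o(k)$ indices, $\Omega_0$ therefore splits into three classes.
\begin{itemize}
\item \emph{High}, with $\sqrt k\,w_j^t\ge0.5$. These are the nonzero positions of $\bz^t$ in $S$ and the $D_l$ with $l>t$. There are $k-p+o(k)$ of them.
\item \emph{Tied}, with $\sqrt k\,w_j^t\in[0.39,0.41]$. These are the zeros of $\bz^t$ in $S$. There are at least $2p-o(k)$ of them.
\item \emph{Low}, with $\sqrt k\,|w_j^t|\le0.32$. These are the $D_l$ with $l\le t$.
\end{itemize}
Thus $\mathcal T_k$ keeps the high indices and $p+o(k)$ tied ones. It keeps no low index and no index outside $\Omega_0$. Also, $\|\bz^{t+1}-\bx\|\le2\|\bw^t_{\Omega_0}-\bx\|=\mathcal O(\sqrt{\theta_0})$. This proves (i) and (ii) at time $t+1$.

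From now on constants may depend on $\theta_0$ and $N$. For $t>N$, induction in \eqref{rec} with $W_T=o(\sqrt m)$ gives $\max_iX_{t,i}\le Y_t$. Hence, uniformly in $0\le t\le T$,
\begin{equation}\label{up}
\max_iX_{t,i}=\mathcal O(Y_t),\qquad \ell_t:=\max_i\|P_{U_t}\be_i\|=\mathcal O(Y_t^3/\sqrt m).
\end{equation}
We put $\ell_{-1}=0$.

\medskip\noindent\textbf{Bound for the response to $\bga_t$}

Put $\tilde\br=P_{U_{t-1}}^\perp\br^t=\|\tilde\br\|\bu_t$, $\lambda=\eta\|\tilde\br\|/m$ and $\bga'=P_{V_t}^\perp\bga_t$. Then
\begin{equation}\label{rt}
\|\tilde\br\|_\infty\ge\|\br^t\|_\infty-\ell_{t-1}\|\br^t\|.
\end{equation}
By Lemma \ref{cond}, $\bw^t=\bb-\lambda\bga'$, where $\bb$, $\lambda$ and $V_t$ are determined by the vectors preceding $\bga_t$.

Let $\bz_\perp=P_{V_t}^\perp\bz^{t+1}$ and $\Theta=-\ip{\bga'}{\bz^{t+1}}=-\ip{\bga_t}{\bz_\perp}$. Lemma \ref{cond} also gives
\[
\bA\bz^{t+1}=-\Theta\bu_t+\bA P_{V_t}\bz^{t+1}+P_{U_{t-1}}\bA\bz_\perp+\|\bz_\perp\|P_{U_t}^\perp\bg_{t+1},
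\]
and $\|P_{U_{t-1}}\bA\bz_\perp\|\le\|\bG\bz_\perp\|\le W_{t+1}\|\bz_\perp\|$. Therefore, if $\|\bz^{t+1}\|=\mathcal O(1)$,
\begin{equation}\label{Z}
Z_{t+1}\ge\Theta\|\bu_t\|_\infty-\mathcal O(Y_t+\ell_{t-1}W_{t+1}).
\end{equation}

To bound $\Theta$ from below, let $\psi(\bw)=\frac12\|\mathcal T_k\bw\|^2$. This is the maximum of $\ip\bw\bz-\frac12\|\bz\|^2$ over $k$-sparse $\bz$, and it is attained at $\mathcal T_k\bw$. Testing $\psi(\bb)$ with $\bz^{t+1}$ gives
\begin{equation}\label{conv}
\lambda\Theta\ge\psi(\bw^t)-\psi(\bb).
\end{equation}
For $t<N$ the same inequality holds with $\bw^t$ and $\bb$ restricted to $\Omega_0$, by (i).

\medskip\noindent\textbf{Growth during the tied steps}

We prove by induction on $t\le N$ that
\begin{equation}\label{tie}
\|P_{V_{t-1}}^\perp\bz^t\|\ge c,\qquad Z_t\ge cY_t,\qquad\|\br^t\|_\infty\ge cY_t^3 .
\end{equation}
For $t=0$ the first bound holds by construction. The other two hold because some row has $|\ba_i^T\bx|\le1$ and $\ba_i^T\bv_0\ge\sqrt L$.

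Assume \eqref{tie} for some $t<N$. The vector $\tilde\br$ lists the values of a cubic polynomial $F$ in which $(\ba^T\bv_t)^3$ has coefficient $\|P_{V_{t-1}}^\perp\bz^t\|^3$. So $\|F\|_{L^2}\ge c$. Lemma \ref{coh}(b) and \eqref{noise} give $\|\tilde\br\|\asymp\sqrt m$, and hence $\lambda\asymp m^{-1/2}$.

In the next two paragraphs, all vectors in $\mathbb R^n$ are restricted to $\Omega_0$. Since $\|\bb-\bw^t\|=\mathcal O(\delta_0)$, the three classes also describe $\bb$. Let $I$ be the set of its $k$ largest entries in modulus. Then $I$ contains $p+o(k)$ tied indices and misses at least $p-o(k)$. On the tied indices, $\bb$ equals the constant $2\eta\alpha_tk^{-1/2}$ plus a vector of norm $\mathcal O(\delta_0)$. All but $p/4$ entries of that vector are $\mathcal O(m^{-1/2})$. So there are at least $p/2$ disjoint pairs $j\in I$, $j'\notin I$ with
\[
b_j,\,b_{j'}\ge0.3k^{-1/2},\qquad|b_j-b_{j'}|\le Cm^{-1/2}.
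\]

The existence of such pairs and the bounds on $\lambda$ and $\|\bb\|$ are properties of $(\bb,\lambda)$ alone. Choose the pairs as a function of $\bb$, and condition on $(\bb,\lambda)$. Then $\bga_t$ is still standard Gaussian. For any fixed $C'$, a positive fraction of the pairs have $|\gamma_{t,j}|\le1$ and $\gamma_{t,j'}\le-C'$. For large $C'$, exchanging $j$ for $j'$ in such a pair increases $\frac12\|(\bb-\lambda\bga_t)_I\|^2$ by at least $c(km)^{-1/2}$. Making all these exchanges gives
\[
\psi(\bb-\lambda\bga_t)\ge\psi(\bb)-\lambda\ip{\bb_I}{\bga_t}+c\delta_0 .
\]
The middle term is $\mathcal O(\lambda\sqrt L)=o(\delta_0)$. By Lemma \ref{coh}(a), replacing $\bga_t$ by $\bga'$ also changes the left side by $\mathcal O(\lambda\sqrt L)$. Now \eqref{conv} gives
\[
\Theta\ge c\sqrt k .
\]

Since $\bz_\perp$ is supported in $\Omega_0$ and $\|(\bga_t)_{\Omega_0}\|=\mathcal O(\sqrt k)$, we get $\|\bz_\perp\|\ge c$. By \eqref{noise}, \eqref{up} and \eqref{rt}, $\|\bu_t\|_\infty\ge cY_t^3/\sqrt m$. Also $\ell_{t-1}W_{t+1}=\mathcal O(Y_t)$. So \eqref{Z} gives
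\[
Z_{t+1}\ge c\delta_0Y_t^3-\mathcal O(Y_t)\ge cY_{t+1}.
\]
Finally, $\max_iy_i\le25L=o(Z_{t+1}^2)$, so $\|\br^{t+1}\|_\infty\ge Z_{t+1}^3/2$. This proves \eqref{tie} at time $t+1$.

\medskip\noindent\textbf{Divergence}

We have $\|\by\|\le2\sqrt m$. By (F3) and a union bound, $\frac12\|\bz\|^2\le\frac1m\|\bA\bz\|^2\le2\|\bz\|^2$ for all $k$-sparse $\bz$. Put $M_t=\|\bA\bz^t\|_4^2/\sqrt m$, so that $M_t\ge\|\bz^t\|^2/2$. Since $|\ip{\bw^t}{\bz^t}|\le\|\bz^{t+1}\|\|\bz^t\|$, formula \eqref{w} gives
\begin{equation}\label{escape}
\|\bz^{t+1}\|\|\bz^t\|+\|\bz^t\|^2\ge\eta(M_t^2-2M_t).
\end{equation}
Hence there is an absolute constant $K_0$ such that $\|\bz^t\|>K_0$ implies $\|\bz^{t+1}\|\ge2\|\bz^t\|$, and so implies divergence.

Suppose instead that $\|\bz^t\|\le K_0$ for all $t\le T$. Then $Z_t=\mathcal O(\sqrt m)$. For $t<T$, \eqref{escape} gives $M_t=\mathcal O(1)$. Therefore
\[
\|\br^t\|\le Z_t(\|\bA\bz^t\|_4^2+\|\by\|)=\mathcal O(Z_t\sqrt m),\qquad\lambda=\mathcal O(1).
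\]

We prove that $Z_t\ge LY_t^{0.8}$ for $N\le t\le T$. For $t=N$ this follows from \eqref{tie} and $Y_N\ge L^{10}$. Assume it for some $t<T$. By \eqref{up}, $\ell_{t-1}\sqrt m=\mathcal O(LY_t)$. So \eqref{rt} gives
\[
\|\tilde\br\|_\infty\ge Z_t^3/2-\mathcal O(LY_tZ_t)\ge Z_t^3/4 .
\]
In particular $\lambda>0$.

Let $I$ now be the set of the $k$ largest entries of the unrestricted $\bb$ in modulus. It is determined before $\bga_t$. So, with probability $1-o(1)$ and for all $t\le T$ at once,
\[
\|\bga'_I\|^2\ge k/2,\qquad|\ip{\bb_I}{\bga'}|\le\sqrt L\,\|\bb_I\|.
\]
From $\|\bb_I\|^2=\ip{\bb_I}{\bw^t}+\lambda\ip{\bb_I}{\bga'}$ and $\|\bw^t_I\|\le K_0$, we get $\|\bb_I\|=\mathcal O(\sqrt L)$. Since $\psi(\bw^t)\ge\frac12\|(\bb-\lambda\bga')_I\|^2$, inequality \eqref{conv} gives $\Theta\ge\lambda k/4-\mathcal O(L)$. Substituting in \eqref{Z}, we obtain
\[
Z_{t+1}\ge\frac{\eta k}{4m}\|\tilde\br\|_\infty-\mathcal O(LY_t)\ge cL^{1+\varepsilon}Y_t^{2.4}-\mathcal O(LY_t)\ge LY_{t+1}^{0.8}.
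\]
The constants do not depend on $t$, so the induction is complete.

It gives $Z_T>m$, which contradicts $Z_T=\mathcal O(\sqrt m)$. Hence some iterate has norm above $K_0$, and $\|\bz^t\|\to\infty$. \qed

\end{document}
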